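# A Short Proof of the Guarantee for Nesting Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesting importance sampling estimates a positive sum of nonnegative weights, such as the permanent of a nonnegative matrix, using a proposal distribution built from a nesting upper bound. Harviainen and Koivisto (2024) bounded the expected number of samples it needs for an $(\epsilon,\delta)$-approximation. Their proof invokes the approximation scheme of Dagum, Karp, Luby, and Ross, whose analysis contains nearly all of the difficulty. We prove the same bound from first principles with a simpler stopping rule. A pilot run of rejection sampling yields two independent numbers, and their product is the number of importance samples to average. Two symmetry arguments bound the variance of this average, and the median trick finishes the proof.

## 1. Introduction

The accuracy of importance sampling is governed by the *critical ratio* $\mathbb{E}[Y^2]/\mathbb{E}[Y]^2$ of the importance weight $Y$. When the ratio is known, Chebyshev's inequality tells how many weights to average. When it is not, a *stopping rule* must choose that number from the samples. The goal is an $(\epsilon,\delta)$-*approximation*, an estimate whose relative error is larger than $\epsilon$ with probability at most $\delta$.

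Harviainen & Koivisto (2024) introduced *nesting importance sampling* (NIS) for a sum $a(\Omega)>0$ of nonnegative weights that has a nesting upper bound $U$. Their main result, Theorem 2.5, is that an $(\epsilon,\delta)$-approximation can be computed from

$$O\left(\left(\frac{\mathbb{E}[Y^2]}{\mathbb{E}[Y]^2}+\frac{U(\Omega)\,\epsilon}{a(\Omega)}\right)\epsilon^{-2}\log\delta^{-1}\right) \tag{1}$$

samples in expectation, with no knowledge of the critical ratio. The proof has two steps. A telescoping product shows that $Y\le U(\Omega)$, and then the theorem of Dagum et al. (2000) on $[0,1]$-valued random variables is applied to $Y/U(\Omega)$.

The first step is easy, and we keep it. The second rests on a three-phase algorithm that estimates the mean roughly, then the variance, and then the mean again, with exponential tail bounds for each phase.

We replace the second step by one elementary lemma. The average of a random number $N$ of fresh samples has variance proportional to $\mathbb{E}[1/N]$ and expected cost $\mathbb{E}[N]$. It therefore suffices to control these two expectations, as in the two-stage sampling of Birnbaum & Healy (1960), and no preliminary estimate needs to be proved accurate. Our observation is that rejection sampling supplies a suitable $N$ directly: it is essentially *the number of draws times the sum of the accepted values*. The two factors are independent, and the expected reciprocal of each is bounded in one line by symmetry.

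Section 2 contains the whole proof and relies on no cited result. Section 3 specializes it to the permanent, and Section 4 compares it with earlier arguments and credits its ingredients.

## 2. Nesting Importance Sampling

We first recall the sampler, then describe the stopping rule, and finally prove the bound (1).

### 2.1. Nesting

The setting is that of Harviainen & Koivisto (2024). Each element $x$ of a countable set $\Omega$ has a weight $a(x)\ge 0$. The weight of a subset is the sum of the weights of its elements, and we assume $0<a(\Omega)<\infty$. The set $\Omega$ is recursively partitioned so that every $x$ lies at the end of a finite chain

$$\Omega=\Omega_0\supseteq\Omega_1\supseteq\cdots\supseteq\Omega_\ell=\{x\},$$

in which each set is a part of the previous one. Every set $\Omega'$ in this hierarchy has a known finite upper bound $U(\Omega')\ge a(\Omega')$. The bound is *nesting* if the bounds of the parts of each $\Omega'$ sum to at most $U(\Omega')$.

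The sampler starts at $\Omega$ and repeatedly moves to a part of the current set, chosen with probability proportional to its bound. On reaching $\{x\}$ it outputs $Y=a(x)/q(x)$, where $q(x)$ is the product of the probabilities of its moves. If it meets a set whose parts all have bound zero, it outputs $Y=0$.

Suppose that $a(x)>0$. All bounds along the chain of $x$ are then positive, and by nesting the $j$th move has probability at least $U(\Omega_j)/U(\Omega_{j-1})$. As in Lemma 2.2 of Harviainen & Koivisto (2024), the product telescopes:

$$q(x)\ \ge\ \prod_{j=1}^{\ell}\frac{U(\Omega_j)}{U(\Omega_{j-1})}\ =\ \frac{U(\{x\})}{U(\Omega)}\ \ge\ \frac{a(x)}{U(\Omega)}\ >\ 0 .$$

Hence

$$0\le Y\le U(\Omega)\qquad\text{and}\qquad \mathbb{E}[Y]=\sum_{x:\,a(x)>0}q(x)\,\frac{a(x)}{q(x)}=a(\Omega). \tag{2}$$

### 2.2. The Stopping Rule

Let $X$ be a $[0,1]$-valued random variable with mean $\mu>0$ and critical ratio $\rho:=\mathbb{E}[X^2]/\mu^2$. We will take $X=Y/U(\Omega)$. The following algorithm knows neither $\mu$ nor $\rho$.

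> **Algorithm 1** Averaging after a rejection sampling pilot
>
> **Input:** Independent samples of $X$, an integer $k\ge2$.
>
> 1. Draw samples, accepting each with probability equal to its value, until $k$ have been accepted. Let $T$ be the number of draws and $W_1,\dots,W_k$ the accepted values.
> 2. Let $S:=1+W_1+\cdots+W_{k-1}$.
> 3. Return the average $Z$ of $N:=\lceil TS\rceil$ fresh samples.

### 2.3. Guarantees

**Lemma 2.1.** *The output $Z$ and the total number of samples $T+N$ of Algorithm 1 satisfy*

$$\mathbb{E}\big[(Z/\mu-1)^2\big]\le\frac1{k(k-1)}\qquad\text{and}\qquad \mathbb{E}[T+N]\le k(k-1)\rho+\frac{2k}{\mu}+1 .$$

*Proof.* Each draw in Step 1 is accepted with probability $\mu$. Cutting the draws after every acceptance gives $k$ independent, identically distributed blocks. A block has length $t$ and an accepted value in a set $B$ with probability

$$(1-\mu)^{t-1}\mu\cdot\frac{\mathbb{E}[X\,\mathbf 1\{X\in B\}]}{\mu}.$$

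This is a product distribution, so $T,W_1,\dots,W_k$ are independent. It also shows that $\mathbb{E}[T]=k/\mu$ and that the $W_i$ are positive and identically distributed, with mean $\mathbb{E}[X^2]/\mu=\rho\mu$. The second claim follows, because

$$\mathbb{E}[N]\le 1+\mathbb{E}[T]\,\mathbb{E}[S]=1+\frac k\mu\big(1+(k-1)\rho\mu\big).$$

For the first claim we use symmetry twice. Given $T$, all placements of the first $k-1$ acceptances among the first $T-1$ draws are equally likely. Thus

$$\mu=\Pr(\text{the first draw is accepted})=\mathbb{E}\left[\frac{k-1}{T-1}\right]\ge(k-1)\,\mathbb{E}\left[\frac1T\right]. \tag{3}$$

Next, the $k$ ratios $W_i/(W_1+\cdots+W_k)$ have the same distribution and sum to one. Since $W_k$ is at most $1$ and independent of $S$,

$$\frac1k=\mathbb{E}\left[\frac{W_k}{W_1+\cdots+W_k}\right]\ge\mathbb{E}\left[\frac{W_k}{S}\right]=\rho\mu\,\mathbb{E}\left[\frac1S\right]. \tag{4}$$

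Given $N$, the variable $Z/\mu$ has mean $1$ and variance $(\rho-1)/N$. As $N\ge TS$, inequalities (3) and (4) give

$$\mathbb{E}\big[(Z/\mu-1)^2\big]=\mathbb{E}\left[\frac{\rho-1}{N}\right]\le\rho\,\mathbb{E}\left[\frac1T\right]\mathbb{E}\left[\frac1S\right]\le\rho\cdot\frac{\mu}{k-1}\cdot\frac1{k\rho\mu}=\frac1{k(k-1)}. \qquad\square$$

**Theorem 2.2** (Harviainen & Koivisto, 2024, Theorem 2.5, with explicit constants)**.** *Let $a(\Omega)>0$, and let $Y$ be the output of the sampler for a nesting upper bound $U$. For $0<\epsilon\le1$ and $0<\delta\le1/2$, one can compute an $(\epsilon,\delta)$-approximation of $\mathbb{E}[Y]=a(\Omega)$ from independent samples of $Y$ whose expected number is at most*

$$\left(30\,\frac{\mathbb{E}[Y^2]}{\mathbb{E}[Y]^2}+13\,\frac{U(\Omega)\,\epsilon}{a(\Omega)}\right)\epsilon^{-2}\,\big\lceil\log_2\delta^{-1}\big\rceil .$$

*The only parameters of the scheme are $\epsilon$, $\delta$, and $U(\Omega)$.*

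*Proof.* By (2), the variable $X:=Y/U(\Omega)$ lies in $[0,1]$ and has $\mu=a(\Omega)/U(\Omega)$ and $\rho=\mathbb{E}[Y^2]/\mathbb{E}[Y]^2$. Make $r:=\lceil\log_2\delta^{-1}\rceil$ independent runs of Algorithm 1 with $k:=\lceil4/\epsilon\rceil+1$, and return $U(\Omega)$ times a median of their outputs.

Say that a run fails if $|Z/\mu-1|>\epsilon$. By Lemma 2.1 and Markov's inequality, this has probability at most $\epsilon^{-2}/(k(k-1))\le1/16$. The median has relative error above $\epsilon$ only if at least $r/2$ runs fail. A union bound over subsets of the runs shows that this has probability at most $2^r\,16^{-r/2}=2^{-r}\le\delta$.

Finally, $k-1\le5/\epsilon$ and $k\le6/\epsilon$. By Lemma 2.1, each run thus takes at most $30\rho/\epsilon^2+13/(\epsilon\mu)$ samples in expectation. $\square$

The bound (1) extends at once to the remaining values of $\epsilon>0$ and $0<\delta<1$. For $\epsilon>1$, return $0$. For $\delta>1/2$, run the $(\epsilon,1/2)$ scheme with probability $2(1-\delta)\le2\ln\delta^{-1}$, and otherwise return $0$.

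## 3. Estimating the Permanent

Let $A=(a_{ij})$ be a nonnegative $n\times n$ matrix with positive permanent. Take $\Omega$ to be the set of permutations $\sigma$ of $\{1,\dots,n\}$, with weights $a(\sigma)=\prod_j a_{\sigma(j),j}$, and partition it by fixing $\sigma(1),\sigma(2),\dots$ in turn. Then $a(\Omega)=\operatorname{per}A$. Theorem 2.2 applies with any nesting bound for this hierarchy, such as that of Harviainen & Koivisto (2023). Write $U(A)$ for its value at $\Omega$.

Here the pilot has a familiar meaning. One draw produces and accepts a given permutation $\sigma$ of positive weight with probability

$$q(\sigma)\cdot\frac{a(\sigma)}{q(\sigma)\,U(A)}=\frac{a(\sigma)}{U(A)},$$

just as in the self-reducible rejection sampler of Huber (2006). At constant confidence, the estimator based on the acceptance rate waits for order $\epsilon^{-2}$ acceptances. Algorithm 1 waits for only order $\epsilon^{-1}$ of them, at an expected $U(A)/\operatorname{per}A$ draws each. This accounts for the second term of (1).

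## 4. Relation to Previous Work

We now compare Algorithm 1 with the other stopping rules available for NIS and trace the sources of our argument.

### 4.1. Stopping Rules for Bounded Variables

The scheme of Dagum et al. (2000) first estimates $\mu$ to relative accuracy about $\sqrt\epsilon$ by sampling until a running sum crosses a threshold. This phase needs a theorem of its own, their Stopping Rule Theorem. The scheme next estimates $\max\{\operatorname{Var}X,\epsilon\mu\}$ from differences of paired samples, and lastly averages a number of samples determined by both estimates. Its analysis bounds the failure probability of each phase by exponential moments and carries the errors forward.

Huber & Jones (2019) reach the same asymptotic bound with smaller constants. The rule of Mnih et al. (2008) is based on an empirical Bernstein inequality, and its sample bound has an additional doubly logarithmic term, so that bound does not give (1).

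Lemma 2.1 needs no exponential moments, no analysis of a sum crossing a threshold, and no failure events for intermediate estimates. It also needs no distinction between small and large variance, since both terms of (1) come from expanding $\mathbb{E}[T]\,\mathbb{E}[S]$.

The upper bound of Dagum et al. has the relative variance $\rho-1$ in place of $\rho$. This refinement is not part of (1), but our argument gives it too. In the definition of $S$, replace each $W_i$ by

$$V_i:=\frac{\max\{W_i-X_i',\,0\}^2}{W_i}\in[0,1],$$

where the $X_i'$ are fresh samples. The $V_i$ are identically distributed and independent of each other and of $T$. With $X'$ an independent copy of $X$, their mean is

$$\frac{\mathbb{E}\big[\max\{X-X',0\}^2\big]}{\mu}=\frac{\operatorname{Var}X}{\mu}=(\rho-1)\mu.$$

Under the convention $0/0=0$, the ratios $V_i/(V_1+\cdots+V_k)$ sum to at most one, so (4) becomes $1/k\ge(\rho-1)\mu\,\mathbb{E}[1/S]$. Lemma 2.1 then holds with $\rho-1$ in place of $\rho$, at the price of $k-1$ extra samples.

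### 4.2. Two-Stage and Inverse Sampling

The individual tools in Section 2 are classical.

- Choosing a sample size from a pilot goes back to Stein (1945). Closest to our approach are Birnbaum & Healy (1960), who obtained unbiased two-stage estimators of prescribed variance for binomial, Poisson, and other parametric families.
- The equality $\mathbb{E}[(k-1)/(T-1)]=\mu$ in (3) is due to Haldane (1945).
- Inequality (4) is a standard leave-one-out argument. For Bernoulli summands, it gives the familiar bound on the expected reciprocal of one plus a binomial variable (see Chao & Strawderman, 1972).
- Turning a $[0,1]$-valued sample into a coin flip with the same mean is a well-known device, used for example by Huber (2017).
- The median trick appears in Jerrum et al. (1986).

More recently, Adar (2026) estimated the collision norm of a distribution with the help of a random upper bound on a relative variance. That bound is valid with high probability and small in expectation, whereas we control an inverse moment.

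Our contribution is the sample size $\lceil TS\rceil$, which keeps the accepted values and multiplies their sum by the waiting time, together with the proof that results. We have not found this rule in earlier work.

## 5. Concluding Remarks

The sample bound for NIS follows from a telescoping product, two symmetry arguments, and the median trick. The unknown mean and critical ratio cancel when (3) and (4) are multiplied, which is why neither has to be estimated to any stated accuracy.

Our aim has been a short proof. We have not optimized the constants or run experiments, and we do not claim that the rule is faster in practice than that of Huber & Jones (2019). One could ask whether a pilot of this kind can be combined with a more efficient substitute for the median while keeping the analysis equally short.
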